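# THE SECANT METHOD UNDER HÖLDER CONTINUOUS NONLINEARITIES OF EXPONENT ABOVE 1/2: THE SHARP ORDER AT TRANSVERSAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified secant method for $-\Delta u+f(u)=g$ on a smooth bounded domain when $f$ is only Hölder continuous, with exponent $s\in(1/2,1)$. We assume that the solution is classical and nondegenerate, and that $f$ is $C^{1,1}$ near its critical values. If it has none, $f$ may be nowhere differentiable. We prove local convergence with R-order at least the positive root of $t^3=2t+2s-1$, a number between $\sqrt2$ and the golden ratio. A one-dimensional problem with a Weierstrass nonlinearity attains exactly this order. For $s=1/2$, already in one dimension, no radius of convergence is uniform over nonlinearities of small Hölder norm.

*2020 Mathematics Subject Classification.* 65J15, 35J61, 47H30, 26A16.

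*Key words and phrases.* Secant method, divided difference, radius of convergence, R-order, Hölder continuity, nowhere differentiable function.

## 1. Introduction

The subject of this paper is the approximation of a solution $u^*$ of

$$-\Delta u+f(u)=g\ \text{ in }\Omega,\qquad u=u_b\ \text{ on }\partial\Omega,\tag{1}$$

where $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded $C^\infty$ domain. For an operator equation $F(u)=0$, the secant method is

$$u_{n+1}=u_n-[u_{n-1},u_n;F]^{-1}F(u_n),\qquad n\ge0,\tag{2}$$

where $[v,w;F](v-w)=F(v)-F(w)$. For (1), a step of (2) is the linear problem

$$-\Delta u_{n+1}+f(u_n)+f[u_{n-1},u_n](u_{n+1}-u_n)=g,\qquad u_{n+1}|_{\partial\Omega}=u_b,\tag{3}$$

with $f[v,w]=(f(v)-f(w))/(v-w)$ wherever $v\neq w$. The starting points need not satisfy the boundary condition. We write $e_n=u_n-u^*$.

Ren and Wu [6] found a convergence ball for (2) when the divided differences are Hölder continuous. Argyros [1] enlarged it by also using the center condition

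$$\|F'(u^*)^{-1}([v,w;F]-F'(u^*))\|\le\ell_0(\|v-u^*\|^p+\|w-u^*\|^p).\tag{4}$$

The error bounds in [1], [6] have R-order $\sqrt{1+p}$. The usual recursion $\|e_{n+1}\|\le C\|e_n\|\|e_{n-1}\|^p$ improves this to $(1+\sqrt{1+4p})/2$; compare [4]. For nonsmooth equations, superlinear convergence is known under semismoothness; see [5] for secant methods and [10] for Newton's method in function spaces.

As usually applied to (1), these theories need $f$ to be locally Lipschitz at least. Non-Lipschitz nonlinearities do occur, for instance in combustion and porous media models [11]. The closest work we know is by D. and G. Wachsmuth [12]. They show that the signum function is differentiable into a negative Sobolev space at functions that cross zero transversally, and deduce superlinear convergence of Newton's method. We also rely on transversality and negative norms.

Here the Hölder condition is placed on $f$ itself, and (3) is used with no smoothing parameter or safeguard. For $1/2<s<1$, let $\tau$ be the positive root of

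$$\tau^3=2\tau+2s-1,\qquad\text{so that}\quad \sqrt2<\tau<\tfrac{1+\sqrt5}{2}.\tag{5}$$

We prove the following.

(a) Suppose $f\in C^s$ is $C^{1,1}$ near the critical values of a nondegenerate solution $u^*\in C^{2+s}$. Then (3) has a convergence ball and R-order at least $\tau$ (Theorem 2).

(b) The order $\tau$ is attained for $N=1$, so it cannot be improved (Theorem 4).

(c) For $s=1/2$ and $N=1$, the method can break down although both the Hölder norm of $f$ and the initial errors are arbitrarily small (Theorem 5).

The cubic (5) comes from a resonance. One step leaves an oscillating copy of $f$ in the error, and the next step correlates this copy with $f$. In the setting of (b), the source term for $e_{n+1}$ is to leading order

$$P_n=\frac14\,e_{n-1}^2\,\frac{(f(u_{n-2})-f(u^*))^2}{e_{n-2}}.\tag{6}$$

Several tools come from integration against rough functions. The exponent $1/2$ and the lacunary sums in (c) go back to Young [13]. The expansion of $e_n'$ in (b) is in the spirit of Gubinelli's controlled paths [2]. Identity (20) is a form of the regularized Itô formula of Russo and Vallois [8].

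## 2. Local convergence analysis of secant method (3)

Fix $1/2<s<1$ and $1-s<a<s$, and put $p=s-a\in(0,2s-1)$. Let $\mathcal C^\sigma=B^\sigma_{\infty,\infty}(\Omega)$, with norm $\|\cdot\|_\sigma$. For positive noninteger $\sigma$ this is the Hölder space on $\overline\Omega$, and $\mathcal C_0^\sigma$ denotes its subspace with zero boundary values. We take $\|v\|_s=\|v\|_\infty+[v]_s$, and scale $\|\cdot\|_{1+a}$ so that it dominates $\|\cdot\|_s$.

We use three standard facts; see [9, §§2.8, 3.3] and [7, §§2.4, 3.5].

**(P1)** Differentiation maps $\mathcal C^\sigma$ boundedly into $\mathcal C^{\sigma-1}$, and $L^\infty\subset\mathcal C^\sigma$ for $\sigma<0$. The embedding $\mathcal C^\sigma\subset\mathcal C^{\sigma'}$ is compact for $\sigma'<\sigma$. Norm bounds persist under distributional limits.

**(P2)** If $\sigma'<0<\sigma+\sigma'$, multiplication extends to $\mathcal C^\sigma\times\mathcal C^{\sigma'}$, with $\|vT\|_{\sigma'}\le C\|v\|_\sigma\|T\|_{\sigma'}$. The usual product rules follow by approximation.

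**(P3)** For noninteger $\sigma>0$, the map $-\Delta:\mathcal C_0^\sigma\to\mathcal C^{\sigma-2}$ is an isomorphism.

We also use the elementary inequality

$$\|v\|_a\le C\|v\|_\infty^{1-a/s}\|v\|_s^{a/s}.\tag{7}$$

Our first two hypotheses are:

**(H1)** $f\in C^s(\mathbb R)$ is bounded, and $u^*\in\mathcal C^{2+s}$ solves (1).

**(H2)** (Transversality.) $f$ is $C^{1,1}$ in a neighborhood of $\mathcal K=\{u^*(x):x\in\overline\Omega,\ \nabla u^*(x)=0\}$.

Let $U(r)=\{w:\|w-u^*\|_{1+a}<r\}$. A subscript $j$ on a nonlinearity denotes standard mollification at scale $1/j$.

**Lemma 1.** *Assume* (H1) *and* (H2). *There are $r_0>0$ and a vector field $\xi\in\mathcal C^{1+s}$ with the following properties. For $v,w\in U(r_0)$, the distributions*

$$f[v,w]=\lim_{j\to\infty}\int_0^1f_j'(w+\theta(v-w))\,d\theta,\qquad f'(w)=f[w,w]$$

*exist and satisfy*

$$\|f[v,w]\|_{s-1}\le C,\qquad f[v,w](v-w)=f(v)-f(w).\tag{8}$$

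*If $v-u^*$ and $w-u^*$ have $\mathcal C^s$ norms at most $\alpha$ and $\mathcal C^{1+a}$ norms at most $\beta$, then*

$$f[v,w]-f'(u^*)=\xi\cdot\nabla m+E,\tag{9}$$

$$\|m\|_s\le C,\qquad\|m\|_a\le C\alpha^p,\qquad\|m\|_{s-1}\le C\alpha,\qquad\|E\|_{s-1}\le C\beta.\tag{10}$$

By (8), $f[v,w]$ is the ordinary difference quotient on the open set $\{v\ne w\}$.

*Proof.* Using a cutoff, write $f=\varphi+\psi$, where $\varphi\in C^{1,1}(\mathbb R)$ and $\psi\in C^s(\mathbb R)$ vanishes within some distance $3\delta$ of $\mathcal K$. Choose a smooth $\zeta$ that vanishes near the critical points of $u^*$ and equals $1$ where $\operatorname{dist}(u^*,\mathcal K)\ge\delta$. Put $\xi=\zeta\nabla u^*/|\nabla u^*|^2$. If $\mathcal K$ is empty, take $\psi=f$ and $\zeta=1$.

Choose $r_0\le1$ so that $e=w-u^*$ satisfies $|e|\le\delta$ and $|\xi\cdot\nabla e|\le1/2$ for $w\in U(r_0)$. For large $j$, the function $\psi_j'(w)$ vanishes wherever $\zeta\ne1$. The chain rule therefore gives

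$$(1+\xi\cdot\nabla e)\,\psi_j'(w)=\xi\cdot\nabla(\psi_j(w)).\tag{11}$$

The field $\xi/(1+\xi\cdot\nabla e)$ is bounded in $\mathcal C^a$. The functions $\psi_j(w)$ are bounded in $\mathcal C^s$ and converge in $\mathcal C^\sigma$ for $\sigma<s$, uniformly in $w$. Since $a+s>1$, (P2) shows that $\psi_j'(w)$ is bounded in $\mathcal C^{s-1}$ and converges, uniformly in $w$, in $\mathcal C^{\sigma-1}$ for $1-a<\sigma<s$. Also $\varphi_j'\to\varphi'$ uniformly. This proves the existence of the limits and (8), both for $f$ and for $\psi$.

Subtracting from (11) the same identity at $u^*$, and passing to the limit, we get

$$f'(w)-f'(u^*)=\xi\cdot\nabla\big(\psi(w)-\psi(u^*)\big)+\big\{\varphi'(w)-\varphi'(u^*)-\psi'(w)\,\xi\cdot\nabla e\big\}.$$

By (P2), the braces have $\mathcal C^{s-1}$ norm at most $C\|e\|_{1+a}$.

The function $\psi(w)-\psi(u^*)$ is bounded in $\mathcal C^s$ and has maximum norm at most $C\|e\|_s^s$. By (7), its $\mathcal C^a$ norm is at most $C\|e\|_s^p$. It also equals $\psi[w,u^*]e$, so (8) and (P2) bound its $\mathcal C^{s-1}$ norm by $C\|e\|_s$. Averaging over the segment from $w$ to $v$ gives (9) and (10). □

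We can now state the last hypothesis and the convergence theorem.

**(H3)** (Nondegeneracy.) $L=-\Delta+f'(u^*)$ is injective on $\mathcal C_0^{1+s}$.

As usual, R-order at least $\tau$ means that $\limsup\|e_n\|^{1/t^n}<1$ for every $t\in(1,\tau)$.

**Theorem 2.** *Assume* (H1)–(H3). *There is $r>0$ such that $u^*$ is the only solution of* (1) *in $U(r)$, and for all $u_{-1},u_0\in U(r)$ the iterates* (3) *are well defined, stay in $U(r)$, and converge to $u^*$ in $\mathcal C^{1+a}$. Moreover,*

$$\|u_n-u^*\|_s\le r\,q^{t^n},\qquad q=\frac1r\max\{\|e_{-1}\|_{1+a},\|e_0\|_{1+a}\},\tag{12}$$

*where $t$ is the positive root of $t^3=2t+p$. The R-order in $\mathcal C^s$, and hence in the maximum norm, is at least $\tau$.*

*Given $\Omega,s,a,u^*$ and the neighborhood in* (H2), *the radius depends on $f$ only through bounds for its norms in* (H1), (H2) *and for the norm of $L^{-1}:\mathcal C^{s-2}\to\mathcal C_0^s$.*

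*Proof.* Let $\sigma\in\{s,1+a\}$. Multiplication by $f'(u^*)$ maps $\mathcal C^\sigma$ into $\mathcal C^{s-1}$, which embeds compactly into $\mathcal C^{\sigma-2}$. Thus $L:\mathcal C_0^\sigma\to\mathcal C^{\sigma-2}$ is Fredholm of index zero. Its kernel lies in $\mathcal C_0^{1+s}$ by (P3), so $L$ is an isomorphism. The inverse for $\sigma=1+a$ is controlled by the one for $\sigma=s$, because $\|z\|_{1+a}\le C(\|Lz\|_{a-1}+\|z\|_s)$.

Let $D=f[v,w]-f'(u^*)$. By (10) and (P2), $\|\xi\cdot\nabla m\|_{a-1}\le C\alpha^p$ and $\|\xi\cdot\nabla m\|_{s-2}\le C\alpha$. Applying (P2) to the two terms of (9) separately, we obtain

$$\begin{aligned}\|Dz\|_{a-1}&\le C(\alpha^p+\beta)\|z\|_s,\\ \|Dz\|_{s-2}&\le C(\alpha\|z\|_{1+a}+\beta\|z\|_s).\end{aligned}\tag{13}$$

By the first estimate and the Banach lemma, for small $r$ the operators $-\Delta+f[v,w]$, with $v,w\in U(r)$, have uniformly bounded inverses for both values of $\sigma$. Any solution $u\in U(r)$ satisfies $(-\Delta+f[u,u^*])(u-u^*)=0$, so $u=u^*$.

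Put $V_n=f[u_{n-1},u_n]$. By (3) and (8), $e_{n+1}$ vanishes on $\partial\Omega$ and

$$(-\Delta+V_n)e_{n+1}=R_n,\qquad R_n=V_ne_n-f(u_n)+f(u^*)=(V_n-f[u^*,u_n])e_n.\tag{14}$$

Suppose that $\|e_j\|_s\le\alpha_j$ and $\|e_j\|_{1+a}\le\beta_j<r$ for $j\le n$, where the majorants $\alpha_j,\beta_j$ are nonincreasing. Then (13) and (14) give

$$\begin{aligned}\|e_{n+1}\|_s&\le C(\alpha_{n-1}\beta_n+\beta_{n-1}\alpha_n),\\ \|e_{n+1}\|_{1+a}&\le C(\alpha_{n-1}^p+\beta_{n-1})\alpha_n.\end{aligned}\tag{15}$$

Set $b=t-1/t$. Since $t>1$ and $t^2<t+1$, we have

$$0<b<1,\qquad bt^2=t+p,\qquad 1+bt=t^2<b+t.\tag{16}$$

Take $\alpha_n=rq^{t^n}$ and $\beta_n=rq^{bt^n}$. These are majorants for $n=-1,0$. By (16), the right sides of (15) are at most $2Cr\alpha_{n+1}$ and $2Cr^p\beta_{n+1}$, respectively. If $2Cr^p\le1$, induction proves (12) and convergence in $\mathcal C^{1+a}$.

Finally, let $1-s<a'<a$. The iterates converge in $\mathcal C^{1+a'}$, so (12) with $a'$ in place of $a$ applies to a tail of the sequence. As $a'\downarrow1-s$, the corresponding $t$ increases to $\tau$. □

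**Remark 3.** (i) Hypothesis (H3) holds if $f$ is nondecreasing. Indeed, testing $Lz=0$ with $z$ gives $\int|\nabla z|^2=-\lim_j\int f_j'(u^*)z^2\le0$.

If $\mathcal K$ is empty, the first bound in (8) is $C\|f\|_{C^s}$, by linearity. In that case (H3) also holds, with a uniform bound on $L^{-1}$, whenever $\|f\|_{C^s}$ is small.

(ii) The first estimate in (13) yields condition (4) in $\mathcal C^{1+a}$. The order $(1+\sqrt{1+4p})/2$ obtained from (4) alone tends to $1$ as $s\downarrow1/2$. It is the second norm in (15) that keeps the order above $\sqrt2$.

(iii) For Newton's method, with $V_n=f'(u_n)$, (15) holds with $n-1$ replaced by $n$. The same induction, with $t^2=t+1+p$ and $b=t-1$, gives R-order at least $(1+\sqrt{1+8s})/2$. We do not claim that this value is sharp.

## 3. Sharpness of the order

From now on we use the model problem

$$-u''+f(u)=f(x)\ \text{ in }(0,1),\qquad u(0)=0,\quad u(1)=1,\qquad u^*(x)=x.\tag{17}$$

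Here $\mathcal K$ is empty, $\xi=1$ and $\psi=f$.

Call $f$ *rough* if there are an interval $I\subset[1/4,3/4]$ and $c>0$ such that, for all small $h>0$ and all intervals $J\subset I$ with $|J|\ge\sqrt h$,

$$\int_J(f(x+h)-f(x))^2\,dx\ge c\,h^{2s}|J|.$$

Example 7 verifies this for Weierstrass functions.

**Theorem 4.** *For $1/2<s<1$ there is $\kappa_s>0$ with the following property. Let $f$ be rough and supported in $[1/4,3/4]$, with $\|f\|_{C^s}\le\kappa_s$. Then* (17) *satisfies* (H1)–(H3). *Arbitrarily near $u^*$ in $\mathcal C^{1+s}$ there are starting pairs for which*

$$\|e_{n+1}\|_\infty\asymp\|e_{n-1}\|_\infty^2\|e_{n-2}\|_\infty^{2s-1},\qquad q_1^{\tau^n}\le\|e_n\|_\infty\le q_2^{\tau^n}\qquad(n\ge1),$$

*with $0<q_1<q_2<1$ and constants independent of $n$. Their R-order is exactly $\tau$.*

*Proof.* The hypotheses follow from Remark 3(i). Put $\gamma=2s-1$, and let $G$ be the Dirichlet inverse of $-d^2/dx^2$. By (P3), every $T\in\mathcal C^{s-1}$ has the primitive $-(GT)'$, whose $\mathcal C^s$ norm is at most $C\|T\|_{s-1}$. Consequently $\|v\|_s\le C(\|v'\|_{s-1}+\|v\|_{s-1})$.

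*Step 1: expansion of $R_n$.* Let $\alpha_j\le\beta_j$ be small majorants as in (15). Define

$$M_n=\int_0^1\big[f(x+\theta e_{n-1}+(1-\theta)e_n)-f(x+(1-\theta)e_n)\big]\,d\theta,\qquad\rho_n=e_n'+M_{n-1}e_{n-1}.$$

By Lemma 1 and its proof, $V_n-f[u^*,u_n]=M_n'+E_n$, where $M_n,E_n$ obey (10) with $\alpha_{n-1},\beta_{n-1}$. Hence

$$R_n=(M_ne_n)'-M_ne_n'+E_ne_n.$$

With (14) this gives $\rho_{n+1}'=V_ne_{n+1}+M_ne_n'-E_ne_n$. Estimating $\rho_{n+1}$ and $\rho_{n+1}'$ in $\mathcal C^{s-1}$ by (P2) and (15), we find

$$\|\rho_{n+1}\|_s\le C(\alpha_{n-1}\beta_n+\beta_{n-1}\alpha_n).\tag{18}$$

Substituting $e_n'=\rho_n-M_{n-1}e_{n-1}$ into the formula for $R_n$ gives

$$\|R_n-M_nM_{n-1}e_{n-1}\|_{s-2}\le C\big[\alpha_{n-1}(\alpha_n+\|\rho_n\|_s)+\beta_{n-1}\alpha_n\big].\tag{19}$$

The two arguments of $f$ in $M_n$ differ by $\theta e_{n-1}$. Therefore (8) and (13) give

$$M_n=e_{n-1}\big(\tfrac12f'+D_n\big),\qquad\|D_n\|_{a-1}\le C(\alpha_{n-1}^p+\beta_{n-1}).$$

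Put $h=e_{n-2}$ and $H(x,\theta)=f(x+\theta h(x))-f(x)$, and set

$$\overline M=\int_0^1H\,d\theta,\qquad Q=\int_0^1H^2\,d\theta.$$

The difference $M_{n-1}-\overline M$ is bounded in $\mathcal C^s$ and has maximum norm at most $C\alpha_{n-1}^s$. By (7), its $\mathcal C^a$ norm is at most $C\alpha_{n-1}^p$. Thus

$$\big\|M_nM_{n-1}e_{n-1}-\tfrac12e_{n-1}^2f'\overline M\big\|_{a-1}\le C\alpha_{n-1}^2(\alpha_{n-1}^p+\beta_{n-1}).$$

For smooth $f$ we have $\partial_xH^2=h^{-1}(1+\theta h')\,\partial_\theta H^2-2f'H$, where quotients by $h$ are taken to be zero at zeros of $h$. Integration in $\theta$ yields

$$2f'\overline M=\frac{H(\cdot,1)^2}{h}-Q'+h'\,\frac{H(\cdot,1)^2-Q}{h}.\tag{20}$$

Both quotients are bounded by $C|h|^\gamma$. So (20) extends to $f\in C^s$ by mollification, (P2) and dominated convergence.

We have $\|Q\|_\infty\le C\alpha_{n-2}^{2s}$ and $\|Q\|_s\le C\alpha_{n-2}^s$, and hence $\|Q'\|_{a-1}\le C\alpha_{n-2}^{s+p}$. The last term of (20) is at most $C\beta_{n-2}\alpha_{n-2}^\gamma$ in modulus. Combining these estimates with (19), we obtain $R_n=P_n+Z_n$, with $P_n$ as in (6) and

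$$\begin{aligned}\|Z_n\|_{s-2}\le C\big[&\alpha_{n-1}(\alpha_n+\|\rho_n\|_s)+\beta_{n-1}\alpha_n\\&+\alpha_{n-1}^2(\alpha_{n-1}^p+\beta_{n-1}+\alpha_{n-2}^{s+p}+\beta_{n-2}\alpha_{n-2}^\gamma)\big].\end{aligned}\tag{21}$$

Estimate (21) does not require $u_n$ to be the secant iterate of $u_{n-2},u_{n-1}$.

*Step 2: parameters and starting points.* Let $b=\tau-1/\tau$. Then (16) holds with $(t,p)$ replaced by $(\tau,\gamma)$, and it implies $b>\gamma$. For small $\nu>0$, choose $a$ so that $p=\gamma-\nu$. For small $d>0$, put

$$d_n=d^{\tau^n},\qquad\alpha_n=d_n^{1-\nu},\qquad\beta_n=d_n^{b-2\nu}\qquad(n\ge-2).$$

If $\|\rho_n\|_s$ is replaced by $d_n^{1-3\nu}$, every term in (21) is a power of $d_{n-2}$. At $\nu=0$ the exponents are

$$\tau+\tau^2,\quad b\tau+\tau^2,\quad2\tau+\gamma\tau,\quad2\tau+b\tau,\quad2\tau+\gamma+s,\quad2\tau+\gamma+b.$$

Each exceeds $\tau^3=2\tau+\gamma$. Fix $\nu<\gamma/3$, depending only on $s$, so that all the exponents exceed $\tau^3(1+\nu)+\nu$. Then, using Remark 3(i), fix $\kappa_s$ so that

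$$\|G(f[v,w]z)\|_s\le10^{-3}\|z\|_s\qquad(v,w\in U(r_0)).\tag{22}$$

Introduce the auxiliary constant function $e_{-2}=d_{-2}$, and start the method from

$$e_{-1}=d_{-1},\qquad e_0(x)=d_0-d_{-1}\int_0^xM_{-1}.$$

Both errors tend to zero in $\mathcal C^{1+s}$ as $d\to0$.

Write $\varepsilon_n=\|e_n\|_s$ and $K=[1/8,7/8]$. We claim that there is $B\ge2$, depending only on $f$ and $s$, such that for all small $d$ and all $n\ge-2$,

$$\begin{gathered}e_n\ge\varepsilon_n/300\ \text{ on }K,\qquad|\log(\varepsilon_n/d_n)|\le(2\tau^{n+2}-1)\log B,\\ \|e_n\|_{1+a}\le\beta_n,\qquad\|\rho_n\|_s\le d_n^{1-3\nu}\ \text{ if }n\ge0.\end{gathered}\tag{23}$$

For small $d$, the second assertion implies

$$d_n^{1+\nu}\le\varepsilon_n\le\alpha_n.\tag{24}$$

The claim is clear for $n=-2,-1$. For $n=0$ it follows from $\rho_0=0$ and

$$\|e_0-d_0\|_s\le Cd_{-1}d_{-2}=o(d_0),\qquad\|e_0\|_{1+a}\le C(d_0+d_{-1}d_{-2}^p)=o(\beta_0).$$

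*Step 3: induction.* Assume (23) up to some $n\ge0$, and put $T_n=\varepsilon_{n-1}^2\varepsilon_{n-2}^\gamma$. By (21), (24) and the choice of $\nu$,

$$\|Z_n\|_{s-2}\le Cd_{n-2}^\nu T_n.$$

The function $P_n$ vanishes outside $K$ and is nonnegative on $K$. We next show that

$$\|P_n\|_{L^1}\asymp T_n,\tag{25}$$

with constants depending only on $f$ and $s$. The upper bound follows from Hölder continuity.

For the lower bound, write $\varepsilon=\varepsilon_{n-2}$ and divide $I$ into intervals $J$ of lengths between $\sqrt\varepsilon$ and $2\sqrt\varepsilon$. On each of them, $h=e_{n-2}$ differs from a constant $h_J\in[\varepsilon/300,\varepsilon]$ by $O(\varepsilon^{1+s/2})$. Hence $f(x+h)-f(x+h_J)=o(\varepsilon^s)$. Roughness now gives $\int_I(f(x+h)-f(x))^2\,dx\ge c'\varepsilon^{2s}$. Since $e_{n-1}\ge\varepsilon_{n-1}/300$ and $0<h\le\varepsilon$ on $I$, (25) follows.

The kernel of $G$ is $\min(x,y)(1-\max(x,y))$. Thus $GP_n\ge\|P_n\|_{L^1}/64$ on $K$, and $\|GP_n\|_s\le2\|P_n\|_{L^1}$. For $d$ small, independently of $n$, we also have $\|GZ_n\|_s\le10^{-3}\|P_n\|_{L^1}$. From $e_{n+1}=GP_n+GZ_n-G(V_ne_{n+1})$ and (22), we conclude that

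$$\varepsilon_{n+1}\le3\|P_n\|_{L^1},\qquad e_{n+1}\ge\|P_n\|_{L^1}/100\ \text{ on }K.$$

This proves the first assertion of (23). Together with (25), it also determines $B$ such that

$$B^{-1}T_n\le\varepsilon_{n+1}\le BT_n.\tag{26}$$

The second assertion follows from $d_{n+1}=d_{n-1}^2d_{n-2}^\gamma$ and

$$2(2\tau^{n+1}-1)+\gamma(2\tau^n-1)+1\le2\tau^{n+3}-1.$$

Finally, (15), (16) and (18) give

$$\|e_{n+1}\|_{1+a}\le Cd_{n-1}^{\,b\tau^2-(2+\tau)\nu},\qquad\|\rho_{n+1}\|_s\le Cd_{n-1}^{\,\tau^2-(1+2\tau)\nu}.$$

Since $2+\tau<2\tau^2$ and $1+2\tau<3\tau^2$, the last two assertions hold for $d$ small, again independently of $n$. This completes the induction.

By (23), $\varepsilon_n/300\le\|e_n\|_\infty\le\varepsilon_n$. The theorem now follows from (24) and (26). □

## 4. Sharpness of the exponent 1/2

For $s>1/2$, Theorem 2 and Remark 3(i) give a single convergence ball for all problems (17) with $\|f\|_{C^s}$ small. This fails at $s=1/2$, even for constant initial errors.

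**Theorem 5.** *Let $0<\kappa,c<1/2$. There are $f\in C_c^\infty(\mathbb R)$ with $\|f\|_{C^{1/2}}\le\kappa$, and $c'\in(c,2c)$, with the following property. For problem* (17) *and the starting points $u_{-1}=u^*+c'$, $u_0=u^*+c$, the iterates $u_1,u_2$ are well defined, but $-d^2/dx^2+f[u_1,u_2]$ has a nontrivial Dirichlet kernel.*

These solutions are uniformly nondegenerate. Integration by parts gives $\int(z'^2+f'z^2)\ge(1-\kappa)\int z'^2$ for $z\in H_0^1(0,1)$.

*Proof.* Write $|T|_*=\max_{0\le x\le1}|\int_0^xT|$. Integration by parts gives $|Tv|_*\le C|T|_*\|v\|_{H^1}$. It also shows that $-d^2/dx^2+V$ is coercive on $H_0^1$ when $|V|_*\le1/2$. In that case the Dirichlet problem for $-v''+Vv=T$ is uniquely solvable, and

$$\|v\|_{H^1}\le C(|T|_*+|v(0)|+|v(1)|).\tag{27}$$

With sums over $0\le j<k$, set

$$\Pi(y)=A\sum5^{-j/2}\cos5^jy,\qquad\Sigma(y)=A\sum5^{-j/2}\sin5^jy,\qquad S(y)=A\sum5^{-3j/2}\cos5^jy.$$

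Since $\sum_j5^{-j/2}\min(2,5^j|h|)\le C|h|^{1/2}$, we can fix $A>0$ so that $[\Pi]_{1/2}\le\kappa/2$ for every $k$. Then fix $k$ so that

$$\Lambda:=cA^2k/4>\pi^2.$$

Denoting means over a period by $\langle\cdot\rangle$, we have $\langle\Pi'S\rangle=0$ and $\langle\Pi''S\rangle=-A^2k/2$.

Let $\lambda\downarrow0$ through values with $c/\lambda\equiv3\pi/2\pmod{2\pi}$, so that $\Pi(y+c/\lambda)=\Sigma(y)$. Fix a smooth compactly supported cutoff $0\le\chi\le1$ equal to $1$ on $[-1,3]$, and define

$$f(y)=\chi(y)\big(\lambda^{1/2}\Pi(y/\lambda)+\mu y^2\big),\qquad\mu=\lambda\langle\Sigma'S\rangle/c.$$

For small $\lambda$ we have $\|f\|_{C^{1/2}}\le\kappa$, and $\|f^{(i)}\|_\infty=O(\lambda^{1/2-i})$ for $0\le i\le3$. Below, periodic functions are evaluated at $x/\lambda$. One with mean zero then has $|\cdot|_*=O(\lambda)$.

First take $c'=c$. Then $V_0=f'(x+c)$, so $|V_0|_*=O(\lambda^{1/2})$, and (14) reads

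$$-e_1''+V_0e_1=c\lambda^{-1/2}\Sigma'+\lambda^{1/2}(\Pi-\Sigma)+\mu c^2.$$

Write $e_1=z+v$ with $z=c\lambda^{3/2}S$. Since $S'=-\Sigma$,

$$-v''+V_0v=\lambda^{1/2}(\Pi-\Sigma)+c\lambda\big(\langle\Sigma'S\rangle-\Sigma'S\big)+O(\lambda^{5/2}).$$

The boundary values of $v$ are $O(\lambda^{3/2})$. By (27), $\|v\|_{H^1}=O(\lambda^{3/2})$, and so $\|e_1\|_\infty=O(\lambda^{3/2})$.

Next, $V_1=(f(x+c)-f(x+e_1))/(c-e_1)=O(\lambda^{1/2})$. Taylor's formula gives

$$R_1=-c\lambda\Pi'S-f'v+O(\lambda^{3/2}).$$

Hence $|R_1|_*=O(\lambda^{3/2})$, and (27) yields $\|e_2\|_{H^1}=O(\lambda^{3/2})$.

A further application of Taylor's formula gives

$$V_2=f'+\tfrac c2\,\Pi''S+\tfrac12f''\cdot(v+e_2)+O(\lambda^{1/2}).$$

Here $|f'|_*=O(\lambda^{1/2})$ and $|f''\cdot(v+e_2)|_*=O(\lambda)$. Therefore $|V_2+\Lambda|_*=O(\lambda^{1/2})$. Testing with $\sin\pi x$ shows that, for small $\lambda$, the lowest Dirichlet eigenvalue of $-d^2/dx^2+V_2$ is negative.

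Now replace $f$ by $\theta f$ in (17), with $\theta\in[0,1]$, and allow any $c'\in[c,2c]$. Uniformly in these parameters, $|V_0|_*+|R_0|_*=O(\lambda^{1/2})$. Thus $\|e_1\|_\infty<c/2$ and $V_1=O(\lambda^{1/2})$ for small $\lambda$.

Fix such a $\lambda$. The first two steps are then always defined, and the lowest eigenvalue at the third step depends continuously on $(\theta,c')$. It is negative for $\theta=1$ and some $c'$ slightly larger than $c$, and it equals $\pi^2$ for $\theta=0$. It therefore vanishes at some intermediate $\theta$, and $\theta f$ is the required nonlinearity. □

**Remark 6.** Theorem 5 excludes a radius that is uniform over a Hölder ball for every $s\le1/2$. It does not assert that one fixed $f$ has radius zero.

Nor do we treat nonlinearities that are rough at a critical value. Some condition there is needed for Lemma 1. Functions that are constant near a critical point lie arbitrarily close to $u^*$ in $\mathcal C^{1+a}$. For two such functions, $f[v,w]$ is locally a scalar difference quotient of $f$, which $\|f\|_{C^s}$ does not control.

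We end with two concrete nonlinearities.

**Example 7.** (i) The Weierstrass function $W(y)=\sum_{j\ge0}2^{-js}\cos2^jy$ belongs to $C^s$ and is nowhere differentiable [3]. Let $1/2<s<1$, and consider

$$-\Delta u+\kappa W(u)=0\ \text{ in }\Omega,\qquad u=x_1\ \text{ on }\partial\Omega.$$

For small $\kappa$, Schauder's fixed point theorem and elliptic regularity give a solution with $\|u^*-x_1\|_{2+s}=O(\kappa)$. It has no critical points, and (H3) holds by Remark 3(i). So Theorem 2 applies in every dimension.

To check roughness, take a Schwartz function $\omega$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. Given a small $h>0$, choose $j$ with $1\le2^jh<2$, and put $W_h=W(\cdot+h)-W$. For every $x$,

$$\Big|\int W_h(x-2^{-j}y)\,\omega(y)\,dy\Big|=\tfrac12\,2^{-js}\,|e^{i2^jh}-1|\ge ch^s.$$

Since $|W_h|\le Ch^s$, at least half of this lower bound comes from a fixed range $|y|\le Y$. By the Cauchy–Schwarz inequality, $W_h^2$ has mean at least $c'h^{2s}$ on every interval of length $2Y2^{-j}$. It follows that its mean is at least $c'h^{2s}/2$ on every longer interval.

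Thus Theorem 4 applies to $f=\kappa\chi W$, where $\kappa>0$ is small and $\chi$ is a smooth cutoff supported in $[1/4,3/4]$ and equal to $1$ on $[1/3,2/3]$. For $s=3/4$ the worst-case order is exactly $\tau\approx1.526$, while the formula based on (4) gives less than $1.367$.

(ii) Let $f$ be the Cantor function, extended by $0$ and $1$, so that $s=\log2/\log3>1/2$. Take the unit ball, $u_b=0$ and $g=2N+2$. Since $f$ is nondecreasing, the solution is unique and hence radial.

From $-\Delta u^*\ge2N+1$ we see that the origin is the only critical point and that $u^*(0)>1$. Thus $f$ is constant near the only critical value, and (H1)–(H3) hold. The secant method converges locally with R-order at least $\tau>1.475$.
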